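# Forecasting with Data-Mined Predictors: The Saturated Regression Filter and the Value of a Snooped History

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study forecasting with $N$ predictors that were picked from an unobserved pool, by an unknown rule, after inspection of $T$ periods of data. Another $h=O(\min(N,T))$ periods arrive after the selection. Candidates follow a factor model with a known number of factors, smoothly distributed loadings and independent Gaussian errors, and the factors remain pervasive after selection. We show that the mined periods can still be used. A version of the three-pass regression filter that fits the target *perfectly* on those periods has factor exposures that are, to first order, free of selection bias. The fresh periods reveal these exposures. This gives a closed-form estimator and a test of predictability that is asymptotically valid under every such selection rule. In a Gaussian benchmark with weak predictability we prove a matching efficiency bound. Against mining that leaves no trace in our diagnostic, the data are worth exactly
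$$\frac{T+h}{1+T^2/(h\max\{N,T\})}$$
clean observations. Thus the mined history is worthless if $N\le T$, and it is fully recovered if and only if $Nh/T^2\to\infty$.

JEL codes: C12, C38, C53, C55

Key words: forecast, factor model, data snooping, interpolation, efficiency bound

## 1 Introduction

The predictors available to a forecaster are seldom a random sample. They are proposed, published and retained because they did well on the historical record. That same record is then used to estimate and evaluate the forecast. The resulting bias is well known (Lo and MacKinlay (1990), Harvey, Liu and Zhu (2016)), and combining many selected signals can make it worse (Novy-Marx (2015)).

What can be learned from a history that has already been searched? Existing corrections need some knowledge of the search, such as the list of candidates or the statistic on which they were screened. Without it, the usual remedy is to rely on data that arrive after the selection (Cox (1975), McLean and Pontiff (2016)). For a macroeconomic aggregate or the market return, replacing the historical sample takes decades.

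We start from the three-pass regression filter (3PRF) of Kelly and Pruitt (2015). Its first pass measures each predictor's comovement with a set of proxies. Its second pass uses those measurements as *regressors* in a cross section regression. Selection on regressors does not change a conditional expectation. The second pass is therefore protected against any search that looked only at the first-pass coefficients. To protect it against every search, we use one proxy for each historical period. This *saturated* filter fits the target exactly in sample.

We make three contributions. All concern a factor model with independent Gaussian idiosyncratic errors and smoothly distributed loadings.

The first is an exact finite-sample result. With Gaussian loadings and a common error variance, the conditional mean of the saturated forecast is an infeasible ridge forecast based on the true factors. It does not depend on which predictors were selected, or how.

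The second is a feasible procedure for an unknown loading distribution and heteroskedastic predictors. A stretch of fresh data, which may grow arbitrarily slowly, measures the factor exposures of the saturated forecast. These exposures estimate the regression of the target on the true factors *over the mined sample*. The resulting test is asymptotically valid for every selection rule that leaves the factors pervasive. The rule may be joint and adaptive, may use pseudo out-of-sample performance, and may draw on an infinite pool.

The third is an efficiency bound. In a Gaussian benchmark with weak predictability, no forecast or test that guards against mining can extract more than
$$T_e=\frac{T+h}{1+T^2/(h\max\{N,T\})} \tag{1}$$
observations' worth of information. Our estimator attains the bound when there is no mining and under the least favorable mining. Formula (1) shows how breadth substitutes for waiting. At $T=60$ and $h=10$, it equals 10 for any $N\le60$ and about 51 for $N=1000$.

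Earlier corrections for selection use information that we do not have. White (2000) and Berk et al. (2013) need the universe of specifications. Fithian, Sun and Taylor (2014) need the selection event. Dwork et al. (2015) restrict the searcher's access to the data. Andrews and Kasy (2019) and Chen and Zimmermann (2020) model selection on a reported statistic. We restrict the candidates and leave the search free. That posterior distributions are unaffected by selection on observed data is an old observation (Dawid (1994), Efron (2011)), and we use it throughout. To our knowledge, the recovery of a mined forecasting regression and the bound (1) are new.

Section 2 defines the filter and gives its properties. Section 3 states the efficiency bound. Section 4 discusses related procedures. Proofs are in the appendix.

## 2 The Saturated Regression Filter

### 2.1 The Estimator

Periods $1,\dots,T$ form the *mined window*. The next $h$ periods are fresh. We call the first $m$ of them the *pilot window* and the rest the *evaluation window*. With $n=T+h$, the aim is to forecast $y_{n+2}$ from the predictor vector $x_{n+1}$.

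Write $X$ for the $T\times N$ matrix of mined-window predictors and $y=(y_2,\dots,y_{T+1})'$. Write $X_p$ for the pilot predictors and $X_*,y_*$ for the evaluation data. The model has no time series intercepts. Euclidean and operator norms are $|\cdot|$ and $\|\cdot\|$.

Let $\iota$ be a vector of ones and $J_N=I-\iota\iota'/N$. With proxies $Z$ and a constant in the second pass only, the 3PRF regresses $y$ on $XJ_NX'Z$. When $Z=I_T$ and $N>T$, the implied weights on the predictors are
$$a^{\rm sat}=J_NX'(XJ_NX')^{-1}y. \tag{2}$$
This is the shortest vector that satisfies $Xa=y$ and $\iota'a=0$.

The constant suffices when loadings are Gaussian. For other distributions we replace it by indicators for groups of similar predictors. Table 1 gives the full procedure for $K$ factors.

**Table 1: The Saturated Regression Filter**

| Step | Description |
|---|---|
| 0 | Extract $K$ principal components $\hat F_p$ from $X_p$, with $\hat F_p'\hat F_p=mI$. Regress each predictor on them to get loadings $\hat\phi_i$ and a root mean squared residual $\hat\sigma_i$. Group predictors by the cell containing $(\hat\phi_i,\hat\sigma_i)$ in a cubic grid of side $m^{-1/2}$. Let $D$ hold the group indicators. |
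| 1 | Let $a$ be the shortest vector with $Xa=y$, $X_pa=0$ and $D'a=0$. |
| 2 | For each $t>T+m$, regress $x_t$ on the $\hat\phi_i$ across predictors. Call the slope $\hat F_t$. |
| 3 | On the evaluation window, regress $a'x_t$ on $\hat F_t$ to get a slope $\hat b$ and residual variance $\hat\omega^2$. Regress $y_{t+1}$ on $\hat F_t$ to get $\hat\beta_*$ and $\hat s^2$. |

The slope $\hat\beta_*$ is the ordinary fresh-data estimate. The slope $\hat b$ uses no fresh value of the target and carries the information in the mined window. Define
$$R=\frac{N|a|^2}{|y|^2},\qquad \hat\kappa=\frac{\hat\omega^2}{\hat s^2}\Big(1+\frac Th\Big).$$
If Step 1 has no solution, or if $R>\sqrt m$, we set $\hat\kappa=\infty$, which discards $\hat b$. The estimator and forecast are
$$\hat T=h+\frac{T}{1+\hat\kappa},\qquad \hat\beta=\frac1{\hat T}\Big(h\hat\beta_*+\frac{T}{1+\hat\kappa}\hat b\Big),\qquad \hat y=\hat\beta'\hat F_{n+1}. \tag{3}$$

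### 2.2 Assumptions

**Assumption 1 (Candidates).** *For $j=1,2,\dots$,*
$$x_{jt}=\phi_j'F_t+\sigma_je_{jt},\qquad y_{t+1}=\beta'F_t+\eta_{t+1},$$
*where $F_t$ has fixed, known dimension $K$.*

1. *The pairs $(\phi_j,\sigma_j)$ are i.i.d. and the $e_{jt}$ are i.i.d. $\mathcal N(0,1)$. These two arrays and the process $(F_t,\eta_t)$ are mutually independent.*
2. *$0<\underline\sigma\le\sigma_j\le\bar\sigma<\infty$.*
3. *Given $\sigma_j=s$, the loading has a fixed, positive, twice continuously differentiable density $\pi(\cdot\mid s)$. The function $\ell(\phi,s)=s^2\nabla_\phi\log\pi(\phi\mid s)$ is Lipschitz in $(\phi,s)$ with constant $C_\ell$.*

**Assumption 2 (Mining).** *The panel consists of $N$ distinct candidates. Their indices are any measurable function of $\{x_{jt}:j\ge1,\ t\le T\}$, the $\sigma_j$, the paths of the factors and the target, and an independent random variable.*

The forecaster sees only the target and the selected predictors, which we relabel $i=1,\dots,N$. The miner may know the true factors. The miner does not see the true loadings or the idiosyncratic shocks after date $T$. "No mining" means taking the first $N$ candidates.

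The error conditions are stronger than those of Kelly and Pruitt (2015), who allow weak dependence and non-Gaussian errors but have no selection. Our proofs use both independence and normality.

**Assumption 3 (Pervasive Factors).** *The loading matrix $\Phi$ of the selected predictors satisfies $N^{-1}\sum_i|\phi_i|^4=O_p(1)$ and $(\Phi'\Phi/N)^{-1}=O_p(1)$.*

Let $F$, $F_p$ and $G$ be the factor matrices of the mined, pilot and evaluation windows. Let $\eta$ and $\eta_*$ be the target errors of the mined and evaluation windows.

**Assumption 4 (Time Series).** *The coefficient $\beta$ may vary with $T$ but is bounded, and $F_{n+1}=O_p(1)$. In each window, the averages of $F_tF_t'$ and $\eta_{t+1}^2$ converge in probability to $I$ and $\sigma_\eta^2>0$. Furthermore,*
$$(\xi_1,\xi_3)\equiv\Big(\frac{F'\eta}{\sigma_\eta\sqrt T},\frac{G'\eta_*}{\sigma_\eta\sqrt h}\Big)\xrightarrow{d}\mathcal N(0,I_{2K}).$$

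After normalizing the factors, Assumption 4 holds for square-integrable stationary ergodic series with conditionally homoskedastic martingale difference errors. It allows persistent factors and feedback from the target to later factors.

**Assumption 5 (Sample Sizes).** *$T,N,h,m\to\infty$ with $h=O(\min(N,T))$, $m=o(h)$, $m^2=o(T)$ and $m^{K+1}=o(N^2)$.*

The conditions on $m$ hold whenever it grows slowly enough.

The *Gaussian benchmark* is the special case in which $\phi_j\sim\mathcal N(0,I)$, $\sigma_j=1$, and $F_t\sim\mathcal N(0,I)$ and $\eta_{t+1}\sim\mathcal N(0,1-|\beta|^2)$ are independent i.i.d. sequences.

### 2.3 Immunity to Selection

The mined window cannot be trusted by itself.

**Proposition 1.** *In the Gaussian benchmark, fix $N$, $T$, $|\beta_1|<1$ and $\tau>0$. There is a mining rule satisfying Assumption 2 under which, when $\beta=0$, the law of $(X,y)$ is within $\tau$ in total variation of its law under $\beta_1$ with no mining.*

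This covers every statistic computed inside the window, including a recursive out-of-sample $R^2$. Nevertheless, the miner cannot move the mean of the saturated forecast. Let $\mathcal H_0$ denote the information listed in Assumption 2.

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\phi_j\sim\mathcal N(\mu,\Sigma_\phi)$ and $\sigma_j=\sigma$, and let $N>T$. Put $A_\sigma=F'F+\sigma^2\Sigma_\phi^{-1}$. For every mining rule and every $t>T$,*
$$x_t'a^{\rm sat}\mid\mathcal H_0\ \sim\ \mathcal N\Big(F_t'A_\sigma^{-1}F'y,\ \ \sigma^2|a^{\rm sat}|^2\big(1+F_t'A_\sigma^{-1}F_t\big)\Big).$$

The mean is a ridge forecast from the true factors, with a penalty that stays fixed as $T$ grows. Mining affects only the variance, through the observed quantity $|a^{\rm sat}|^2$.

The reason is that the expected loading of a predictor, given its history, is an affine function of that history. For weights that sum to zero, the expected exposure $\Phi'a$ is therefore $A_\sigma^{-1}F'Xa$. It depends on the panel only through the fitted values $Xa$. A regularized method lets the panel influence its fitted values. Interpolation fixes them at $y$.

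### 2.4 Asymptotic Distributions

Factors are estimated up to the linear transformation $B=\Phi'\hat\Phi(\hat\Phi'\hat\Phi)^{-1}$. For $\kappa\in[0,\infty)$ define the unit vector
$$c(\kappa)=\Big(h+\frac{T}{1+\kappa}\Big)^{-1/2}\Big(\frac{\sqrt T}{1+\kappa},\ \frac{\sqrt{T\kappa}}{1+\kappa},\ \sqrt h\Big),$$
and let $c(\infty)=(0,0,1)$. For $\xi=(\xi_1,\xi_2,\xi_3)$ write $c\cdot\xi=\sum_lc_l\xi_l$.

**Theorem 2.** *Let Assumptions 1–5 hold. There is a random vector $\xi_2$ such that $\xi\xrightarrow{d}\mathcal N(0,I_{3K})$ and*
$$\frac{\sqrt{\hat T}}{\sigma_\eta}(B\hat\beta-\beta)=c(\hat\kappa)\cdot\xi+o_p(1).$$
*In particular:*

*(i) If $\hat\kappa/k_T\xrightarrow{p}1$ for a nonrandom sequence $k_T$, the limit law is $\mathcal N(0,I_K)$.*

*(ii) If $\hat\kappa\xrightarrow{p}0$, then $\sqrt n(B\hat\beta-\beta^{\rm OLS})\xrightarrow{p}0$, where $\beta^{\rm OLS}$ is the infeasible regression coefficient of the target on the true factors over all $n$ periods.*

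Here $\xi_1$ and $\xi_3$ are the sampling errors of the infeasible regressions in the two windows. The vector $\xi_2$ is the error in reconstructing the first of those regressions.

The miner can influence $\hat\kappa$ and make it depend on $\xi_1$. A test that is valid for all rules must allow for this. Define
$$\kappa_0=\frac{T(T+h)}{h(N-T)}\quad\text{if }N>T,\qquad \kappa_0=\infty\quad\text{otherwise}.$$
Direct calculation gives $h+T/(1+\kappa_0)=T_e$.

Let $\hat G$ stack the $\hat F_t'$ of the evaluation window, and put $\mathcal W=\hat T|\hat G\hat\beta|^2/(h\hat s^2)$. Fix a level $\alpha$ and $0<\tau<\alpha/2$. Let $q^2$ be the $1-\tau$ quantile of $\chi^2_{3K}$ and $q_0^2$ the $1-\alpha+\tau$ quantile of $\chi^2_K$.

**Corollary 1.** *Let Assumptions 1–5 hold. Reject $\beta=0$ when*
$$\sqrt{\mathcal W}>\min\{q,\ q_0+q\,|c(\hat\kappa)-c(\kappa_0)|\}.$$
*This test has asymptotic level at most $\alpha$. If $\hat\kappa/\kappa_0\xrightarrow{p}1$ and $\sqrt{T_e}\,\beta/\sigma_\eta\to\theta$, its power tends to $\Pr(\chi^2_K(|\theta|^2)>q_0^2)$.*

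As $\tau\downarrow0$, this is the power of the Wald test computed from $T_e$ clean observations of the true factors.

### 2.5 Mining Intensity

Validity requires no bound on the size of the search. Precision depends on $\hat\kappa$, which is observed. The next result describes its size.

**Theorem 3.** *Let Assumptions 1–5 hold.*

*(i) Suppose there is no mining, $\sigma_j$ is constant, $\beta\to0$ and $\liminf N/T>1$. Then $\hat\kappa/\kappa_0\xrightarrow{p}1$.*

*(ii) Suppose $T=o(N)$ and, with probability tending to one, the panel lies among the first $MN$ candidates, where $1\le M^3=o(\sqrt m)$. Then, whatever the rule, $\hat\kappa=O_p(M^3T^2/(Nh))$.*

Consider a search that keeps a fixed fraction of the candidates it examines. If $Nh/T^2\to\infty$, Theorems 2 and 3 show that the filter is asymptotically equivalent to the infeasible regression on the whole sample. This holds even when the fresh periods are a vanishing share of that sample.

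## 3 The Value of a Mined History

We now show that the loss described by (1) cannot be avoided. Work in the Gaussian benchmark, and suppose that $N/T$ and $Nh/T^2$ have limits in $[0,\infty]$. If $\lim N/T\le1$, run the filter with $\hat\kappa=\infty$.

A *scenario* is a sequence of coefficients $\beta=O(T_e^{-1/2})$ and mining rules that satisfies Assumptions 2 and 3. If $\lim N/T>1$ we also require $\hat\kappa/\kappa_0\xrightarrow{p}1$, so that the diagnostic behaves as it would without mining. By Theorem 3(i), no mining is a scenario. For a forecast $\tilde y$ define the truncated risk
$$r_L(\tilde y)=\mathbb E\min\{L,\ T_e(\tilde y-\beta'F_{n+1})^2\}.$$

**Theorem 4.** *In this setting, let Assumption 5 hold.*

*(i) In every scenario, $\sqrt{T_e}(B\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,I_K)$, and $\limsup r_L(\hat y)\le K$ for every $L$.*

*(ii) For every $\tau>0$ there are a constant $L$ and finitely many scenarios such that every forecast sequence satisfies $\liminf\max r_L(\tilde y)\ge K-\tau$. The maximum is over those scenarios.*

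*(iii) Suppose a test has asymptotic level at most $\alpha$ in every scenario with $\beta=0$. Against $\beta=\theta/\sqrt{T_e}$ with no mining, its asymptotic power is at most $\Pr(\mathcal N(|\theta|,1)>z_{1-\alpha})$, where $z_{1-\alpha}$ is the standard normal quantile.*

Parts (i) and (ii) say that the local asymptotic minimax excess forecast error is $K/T_e$. If mining were ruled out it would be $K/(T+h)$. Part (iii) says that a robust test pays this price even when no mining has occurred.

There are three regimes.

- If $N\le T$, then $T_e=h$. Discarding the mined window is optimal.
- If $N>T$ and $Nh\ll T^2$, then $T_e\sim hN/T$. The mined window multiplies the value of each fresh period by $N/T$.
- If $Nh\gg T^2$, then $T_e\sim T+h$. The possibility of mining has no first-order cost.

The least favorable miner presents a panel that looks like an unmined sample from a slightly altered factor path. The alteration changes the apparent relation between the factors and the target. It lies in the direction in which the selected predictors vary least, where fresh data are least able to expose it.

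## 4 Related Procedures

### 4.1 Factor Forecasts and Interpolation

The theory of principal component forecasts (Stock and Watson (2002)) and of the 3PRF takes the panel as given. Bai and Ng (2008) screen predictors on the target deliberately, starting from an observed pool. Our problem arises when the screening was done by others and the rejected series are unavailable.

Bunea, Strimas-Mackey and Wegkamp (2022) show that minimum-norm interpolation can forecast about as well as principal components in factor regressions. Kelly, Malamud and Zhou (2024) study the benefits of heavily parameterized return forecasts. Neither analysis has a selected panel. Theorem 1 gives a different reason to interpolate. Theorem 4 shows that the interpolation threshold $N=T$ is also the point at which a mined history begins to be useful to any procedure.

### 4.2 Balancing Estimators

Step 1 resembles synthetic control weighting. Arkhangelsky and Hirshberg (2023) show that balancing on past outcomes can handle treatment assignment based on past shocks and latent traits. Shen, Ding, Sekhon and Yu (2023) show that time series and cross section regressions give the same minimum-norm predictions. Grouping units on estimated heterogeneity is in the spirit of Bonhomme, Lamadon and Manresa (2022).

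Our estimand is a time series regression on latent factors during the period used for selection. Only selected units are observed, and no overlap condition is imposed.

## 5 Conclusion

In a factor model with smooth loadings and independent Gaussian errors, a mined history can be reused without knowledge of the search, provided the factors remain pervasive. One fits the target exactly on that history and measures the factor exposures of the fit on fresh data. In the Gaussian benchmark this procedure is efficient, and (1) gives the value of the data. The general results are asymptotic, and we report no simulation or empirical evidence. Serially dependent, cross-sectionally dependent and non-Gaussian errors remain open.

## A Appendix

### A.1 Overview

Lemma 1 is the selection invariance of posteriors. Lemma 2 uses integration by parts, as in Stein (1981), to obtain a normal approximation that holds for arbitrary weights. Lemmas 3 and 4 control the pilot and evaluation windows. Lemmas 5 and 6 construct the least favorable mining. The passage from Lemma 6 to Theorem 4 is the usual limit-experiment argument (van der Vaart (1998, Chapters 8 and 15)).

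We use two standard facts about a $p\times q$ standard Gaussian matrix $Y$ with $q\ge p$.

**(G1)** For fixed $w\ne0$, $|w|^2/w'(YY')^{-1}w\sim\chi^2_{q-p+1}$ (Muirhead (1982, Theorem 3.2.12)).

**(G2)** With probability at least $1-2e^{-r^2/2}$, all singular values of $Y$ lie within $\sqrt p+r$ of $\sqrt q$ (Davidson and Szarek (2001, Theorem II.13)).

Let $E,E_p,E_*$ be the idiosyncratic error matrices of the three windows, and let $\Sigma={\rm diag}(\sigma_i^2)$. Let $\mathcal H$ be generated by $\mathcal H_0$ and the pilot observations of all candidates. The weights $a$ are $\mathcal H$-measurable. Put
$$A=F'F+F_p'F_p,\qquad b=A^{-1}F'y,\qquad \omega^2=a'\Sigma a,\qquad \ell_i=\ell(\phi_i,\sigma_i).$$
Statements about $a$ refer to the event that it exists and is nonzero.

### A.2 Auxiliary Lemmas

Let $\bar x_i$ and $\bar F$ stack the first $T+m$ observations of predictor $i$ and of the factors.

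**Lemma 1.** *Under Assumptions 1 and 2, the selected loadings are independent given $\mathcal H$, with densities proportional to*
$$\pi(\phi\mid\sigma_i)\exp\{-|\bar x_i-\bar F\phi|^2/(2\sigma_i^2)\}.$$
*The selected $e_{it}$, $t>T+m$, are i.i.d. standard normal and independent of $(\mathcal H,\Phi)$. The same holds with $m=0$ and $\mathcal H_0$ in place of $\mathcal H$.*

*Proof.* For a fixed list of distinct indices, this follows from Bayes' rule and independence across candidates. There are countably many lists, and the event that a given list is selected belongs to $\mathcal H_0$. □

**Lemma 2.** *Let Assumptions 1 and 2 hold and let $A$ be nonsingular. Then*
$$\Phi'a-b=A^{-1}\sum_ia_i\ell_i-\omega A^{-1/2}Z_1, \tag{A1}$$
*where the characteristic function of $Z_1$ given $\mathcal H$ is everywhere within $C_\ell\|A^{-1}\|$ of that of $\mathcal N(0,I)$.*

*Proof.* Define $\zeta_i=\bar F'\bar x_i-A\phi_i+\ell_i$. This is $\sigma_i^2$ times the gradient of the log density in Lemma 1. Put $S=\sum_ia_i\zeta_i$ and $Z_1=\omega^{-1}A^{-1/2}S$. The constraints on $a$ give $\sum_ia_i\bar F'\bar x_i=F'y$, which proves (A1).

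The density $\pi(\cdot\mid s)$ is bounded. To see this, integrate over $w$ the inequality
$$\pi(\phi+w\mid s)\ge\pi(\phi\mid s)\exp\{(w'\ell(\phi,s)-C_\ell|w|^2/2)/s^2\}.$$
The posterior therefore has Gaussian tails, and we may integrate by parts in each $\phi_i$. For bounded smooth $g$ with bounded gradient,
$$\mathbb E[Sg(S)\mid\mathcal H]=\mathbb E\Big[\sum_ia_i^2\sigma_i^2(A-\nabla_\phi\ell_i)\nabla g(S)\,\Big|\,\mathcal H\Big].$$

Fix a unit vector $w$ and let $\psi(r)=\mathbb E[\exp(\mathrm i\,rw'Z_1)\mid\mathcal H]$. Since $\|\nabla_\phi\ell_i\|\le C_\ell$, the identity gives
$$|\psi'(r)+r\psi(r)|\le|r|\,C_\ell\|A^{-1}\|.$$
Integrating the derivative of $e^{r^2/2}\psi(r)$ yields $|\psi(r)-e^{-r^2/2}|\le C_\ell\|A^{-1}\|$. □

The next lemma shows that the group constraints control the first term of (A1).

**Lemma 3.** *Let Assumptions 1–5 hold.*

1. *For a matrix $H$ with $HH'\xrightarrow{p}I$, we have $\sum_i|\hat\phi_i-H'\phi_i|^2+\sum_i(\hat\sigma_i-\sigma_i)^2=O_p(N/m)$.*
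2. *The number $J$ of occupied cells is $o_p(N)$.*
3. *Uniformly over 1-Lipschitz functions $g$, $\sum_ia_ig(\phi_i,\sigma_i)=O_p(|a|\sqrt{N/m})$.*
4. *$\hat\Phi'\Sigma a=o_p(|a|\sqrt N)$.*

*Proof.* Item 1. By Lemma 1 with $m=0$, the pilot errors are unaffected by selection. Thus $\|E_p\|=O_p(\sqrt N)$ by (G2).

Let $\hat P=\hat F_p\hat F_p'/m$ and $H=F_p'\hat F_p/m$. The $(K+1)$th singular value of $X_p$ is at most $\|E_p\|$, so
$$\|(I-\hat P)F_p\Phi'\|\le2\|E_p\|.$$
Assumption 3 then gives $\|(I-\hat P)F_p\|=O_p(1)$. Hence $HH'=F_p'\hat PF_p/m\xrightarrow{p}I$.

Next, $\hat\Phi-\Phi H=E_p'\hat F_p/m$ has squared Frobenius norm at most $K\|E_p\|^2/m$. Finally, if $\varepsilon_i$ is column $i$ of $E_p$,
$$\big|\sqrt m\,\hat\sigma_i-|\varepsilon_i|\big|\le|(I-\hat P)F_p\phi_i|+|\hat P\varepsilon_i|.$$
The squares of the right side sum to $O(\|E_p\|^2)$, since both matrices have rank at most $K$. Also $\mathbb E(|\varepsilon_i|-\sqrt m\sigma_i)^2=O(1)$.

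Item 2. A ball of fixed radius $r$ meets $O(m^{(K+1)/2})=o(N)$ cells. At most $r^{-2}\sum_i(|\hat\phi_i|^2+\hat\sigma_i^2)=r^{-2}O_p(N)$ predictors lie outside it. Let $r\to\infty$.

Item 3. Extend $g$ to a 1-Lipschitz function on $\mathbb R^{K+1}$. Let $(u_i,s_i)$ be the center of the cell of predictor $i$. Because $D'a=0$, subtracting $g((H')^{-1}u_i,s_i)$ from each $g(\phi_i,\sigma_i)$ leaves the sum unchanged. Apply Cauchy–Schwarz and Item 1.

Item 4. By Item 1 it suffices to bound $\sum_ia_i\sigma_i^2\phi_i$. Let $\phi^{(r)}$ be the projection of $\phi$ onto the ball of radius $r=m^{1/4}$. The function $s^2\phi^{(r)}$ has Lipschitz constant $O(r)$ for $s\le\bar\sigma$. Moreover,
$$\sum_i|\phi_i-\phi_i^{(r)}|^2\le r^{-2}\sum_i|\phi_i|^4.$$
Item 3 and Cauchy–Schwarz give the bound $O_p(|a|\sqrt N\,m^{-1/4})$. □

**Lemma 4.** *Under Assumptions 1–5,*
$$B\hat b-\Phi'a=\omega h^{-1/2}(Z_2+o_p(1)),\qquad \sqrt h(B\hat\beta_*-\beta)=\sigma_\eta\xi_3+o_p(1),$$
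*where $Z_2\sim\mathcal N(0,I)$ given $(\mathcal H,\Phi)$. Moreover, $\hat\omega^2/\omega^2\xrightarrow{p}1$, $\hat s^2\xrightarrow{p}\sigma_\eta^2$ and $(B')^{-1}\hat F_{n+1}=F_{n+1}+O_p(N^{-1/2})$. The matrix $\check G=\hat GB^{-1}$ satisfies $\check G'\check G/h\xrightarrow{p}I$.*

*Proof.* Let $W=\hat\Phi(\Phi'\hat\Phi)^{-1}$. Lemma 3 gives $(\Phi'\hat\Phi)^{-1}=O_p(1/N)$ and $\|W\|=O_p(N^{-1/2})$. We have $\check G=G+E_*W$, and the same identity holds at date $n+1$. Given $(\mathcal H,\Phi)$, the rows of $E_*$ are independent $\mathcal N(0,\Sigma)$ vectors. This proves the claims about $\check G$ and $\hat F_{n+1}$.

The vectors $B\hat b$ and $B\hat\beta_*$ are regression slopes on $\check G$. Put $\tilde a=a-W\Phi'a$. Then
$$X_*a=\check G\Phi'a+E_*\tilde a.$$
Item 3 of Lemma 3, applied to the coordinates of $\phi$, gives $|\tilde a-a|=o_p(|a|)$. Therefore
$$\check G'E_*\tilde a=G'E_*a+W'E_*'E_*\tilde a+o_p(\sqrt h|a|).$$

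The middle term has conditional variance $O_p(h|a|^2/N)$. Its conditional mean is $(h-m)W'\Sigma\tilde a$, which is $o_p(h|a|/\sqrt N)$ by Item 4. Since $h=O(N)$, the term is $o_p(\sqrt h|a|)$.

Set $Z_2=\omega^{-1}(G'G)^{-1/2}G'E_*a$ and note that $\omega\asymp|a|$. This gives the first expansion. The residual sum of squares is $|E_*\tilde a|^2-O_p(\omega^2)=h\omega^2(1+o_p(1))$.

Similarly, $y_*=\check G\beta+\eta_*-E_*W\beta$. Conditional moments give
$$\check G'(\eta_*-E_*W\beta)=G'\eta_*+O_p(\sqrt{h/N}+h/N),\qquad |E_*W\beta|^2=O_p(h/N).$$
The remaining claims follow. □

### A.3 Distribution Theory

**Proof of Theorem 1.** The matrix $XJ_NX'$ is almost surely nonsingular for each of the countably many lists of candidates. By Lemma 1 with $m=0$, the loadings are conditionally independent with
$$\phi_i\mid\mathcal H_0\sim\mathcal N\big(A_\sigma^{-1}(F'\bar x_i+\sigma^2\Sigma_\phi^{-1}\mu),\ \sigma^2A_\sigma^{-1}\big).$$
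Since $Xa^{\rm sat}=y$ and $\iota'a^{\rm sat}=0$,
$$\Phi'a^{\rm sat}\mid\mathcal H_0\sim\mathcal N\big(A_\sigma^{-1}F'y,\ \sigma^2|a^{\rm sat}|^2A_\sigma^{-1}\big).$$
Multiply by $F_t'$ and add the independent error $\sigma\sum_ia_i^{\rm sat}e_{it}$. □

**Proof of Theorem 2.** Define
$$\xi_2=\frac{h^{-1/2}Z_2-T^{-1/2}Z_1}{(1/h+1/T)^{1/2}}.$$
Where this is undefined, let $\xi_2$ be an independent standard normal vector.

We have $A/T\xrightarrow{p}I$. By Lemmas 2 and 4, the characteristic function of $\xi_2$ given $\mathcal H$ converges in probability to that of $\mathcal N(0,I)$. The vectors $\xi_1$ and $\xi_3$ are $\mathcal H$-measurable. Hence $\xi\xrightarrow{d}\mathcal N(0,I_{3K})$.

Since $m^2=o(T)$,
$$\sqrt T(b-\beta)=\sqrt TA^{-1}(F'\eta-F_p'F_p\beta)=\sigma_\eta\xi_1+o_p(1).$$
Item 3 of Lemma 3 and $|y|^2=O_p(T)$ give
$$\sqrt TA^{-1}\sum_ia_i\ell_i=O_p(\sqrt{R/m}).$$
On the event $\hat\kappa<\infty$ we have $R\le\sqrt m$, so this term is $o_p(1)$. On that event, (A1) and Lemma 4 yield
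$$\sqrt T(B\hat b-\beta)/\sigma_\eta=\xi_1+\sqrt{\hat\kappa}\,\xi_2+o_p(\sqrt{1+\hat\kappa}).$$

Substitute this and the expansion of $\hat\beta_*$ into (3). The remainder above is multiplied by $c_1(\hat\kappa)\le(1+\hat\kappa)^{-1/2}$, so it is $o_p(1)$. On the event $\hat\kappa=\infty$, the expansion is that of Lemma 4.

In case (i), $c(\hat\kappa)-c(k_T)\xrightarrow{p}0$, and $c(k_T)$ is a nonrandom unit vector. In case (ii), both $\sqrt n(B\hat\beta-\beta)$ and $\sqrt n(\beta^{\rm OLS}-\beta)$ equal $n^{-1/2}(F'\eta+G'\eta_*)+o_p(1)$. Here we use that the pilot window contributes only $O_p(m)=o_p(\sqrt n)$ to $\sum_tF_t\eta_{t+1}$. □

**Proof of Corollary 1.** Under $\beta=0$, Theorem 2 and Lemma 4 give $\sqrt{\mathcal W}=|c(\hat\kappa)\cdot\xi|+o_p(1)$. Also
$$|c(\hat\kappa)\cdot\xi|\le\min\big\{|\xi|,\ |c(\kappa_0)\cdot\xi|+|c(\hat\kappa)-c(\kappa_0)|\,|\xi|\big\}.$$
Rejection therefore requires $|\xi|>q-o_p(1)$ or $|c(\kappa_0)\cdot\xi|>q_0-o_p(1)$. These events have limiting probabilities $\tau$ and $\alpha-\tau$.

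Under the stated alternative, the critical value tends to $q_0$ and $\hat T/T_e\xrightarrow{p}1$. Theorem 2 then gives $\mathcal W\xrightarrow{d}\chi^2_K(|\theta|^2)$. □

### A.4 Mining Intensity

**Proof of Theorem 3.** First apply the filter to a fixed set of $N$ candidates. Condition on the factors, the target, the loadings, the $\sigma_i$ and the pilot data. The mined-window errors $E$ keep their Gaussian law.

Let $Q$ be an orthonormal basis for the vectors annihilated by $D'$, $X_p$ and $\Phi'$. It has $N_0\ge N-J-m-K$ columns. Then $XQ=EQ=Y(Q'\Sigma Q)^{1/2}$ for a standard Gaussian matrix $Y$. If $N_0\ge T$, restricting the weights to the span of $Q$ shows that Step 1 is feasible. By (G1),
$$|a|^2\le\underline\sigma^{-2}\,y'(YY')^{-1}y=\frac{|y|^2}{\underline\sigma^2\chi^2_{N_0-T+1}}. \tag{A2}$$

(i) Take $\underline\sigma=\sigma$, the common value of the $\sigma_j$. Lemma 3 gives $N_0-T=(N-T)(1+o_p(1))$.

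For a lower bound, let $O$ be an orthonormal basis for the orthogonal complement of the columns of $F$. Every feasible $a$ satisfies $O'Ea=O'y$. By (G1),
$$|a|^2\ge\frac{|O'y|^2}{\sigma^2\chi^2_{N-T+K+1}}.$$
As $\beta\to0$, both $|y|^2/T$ and $|O'y|^2/T$ tend to $\sigma_\eta^2$. Thus $\omega^2=\sigma_\eta^2T(N-T)^{-1}(1+o_p(1))$ and $R=O_p(1)$. Lemma 4 gives the claim.

(ii) We use the bound $\Pr(\chi^2_\nu\le x\nu)\le(ex)^{\nu/2}$. On the event $J+m+K+T\le N/4$, the chi-square variable in (A2) has at least $3N/4$ degrees of freedom. So for a fixed set of candidates, the probability that this event holds and $R>400M^3/\underline\sigma^2$ is at most $(100M^3)^{-3N/8}$.

There are at most $(eM)^N$ sets, and $eM(100M^3)^{-3/8}<1/2$. The union bound therefore tends to zero. By Lemma 3, the selected set satisfies $J+m+K+T\le N/4$ with probability tending to one. Hence $R=O_p(M^3)=o_p(\sqrt m)$.

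Finally, $\omega^2\le\bar\sigma^2R|y|^2/N$ and $1+T/h=O(T/h)$. Lemma 4 completes the proof. □

### A.5 Least Favorable Mining

From here on we work in the Gaussian benchmark. We treat $y_{n+2}$ as observed, which can only help the forecaster. The symbols $G$ and $y_*$ now cover all $h+1$ dates after $T$.

Put $P=(I+F'F)^{-1}$ and let $\mathbf x_i$ be column $i$ of $X$. By Lemma 1, under any mining rule the loadings are independent $\mathcal N(PF'\mathbf x_i,P)$ vectors given the factors, the target and $X$. The fresh histories of the predictors are then independent with laws
$$\mathcal N(GPF'\mathbf x_i,\ I+GPG'). \tag{A3}$$

An *ideal experiment* draws the factors and the target from the model. It draws $X$ from an arbitrary conditional law given $(F,y)$. It then draws the loadings and the fresh predictors as just described.

**Lemma 5.** *Fix $N,T,h$ and an ideal experiment in which $(X,y)$ has a Lebesgue density. There are mining rules under which the law of the observed data, and the law of $\Phi$, are arbitrarily close to the ideal ones in total variation.*

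*Proof.* Replace $X$ by $X+sY$, where $Y$ is an independent standard Gaussian matrix. The conditional laws of the loadings and the fresh data are continuous in $X$ in total variation. The ideal observed data have a density, and translation is continuous in $L^1$. So the replacement changes both laws by $o(1)$ as $s\downarrow0$.

After the replacement, the law of $X$ given $(F,y)$ has a density $f$ relative to the law of $N$ unselected candidates. Examine successive disjoint blocks of $N$ candidates, accepting each with probability $\min(f,L)/L$. The first accepted block has relative density proportional to $\min(f,L)$. Its law converges in total variation to the required one as $L\to\infty$. Lemma 1 supplies the laws of the loadings and the fresh data. □

**Proof of Proposition 1.** The vector $y$ is standard normal for every $\beta$. Under $\beta=0$, draw $X$ from the conditional law given $y$ that it has under $\beta_1$ with no mining. Apply Lemma 5. □

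**Lemma 6.** *Suppose $h\to\infty$, $\liminf N/T>1$ and $Nh=O(T^2)$. Let $\beta_0=O(T_e^{-1/2})$. For bounded $\theta$ there are ideal experiments $Q_\theta$ with coefficient $\beta=\beta_0+\theta/\sqrt{T_e}$ and auxiliary variables $\tilde F,\tilde G$, with the following properties.*

1. *$Q_0$ is the experiment with no mining, and each $Q_\theta$ satisfies Assumption 3.*
2. *Under $Q_\theta$, the last row $\tilde g'$ of $\tilde G$ satisfies $\tilde g=F_{n+1}+o_p(1)$.*
3. *The joint law of the observed data and $(\tilde F,\tilde G)$ under $Q_\theta$ is within $o(1)$ in total variation of a law $Q_\theta^*$ that satisfies*
$$\log\frac{dQ^*_\theta}{dQ^*_0}=\theta'S_T-\tfrac12\theta'\mathcal I_T\theta.$$
*Under $Q_0^*$, $\mathcal I_T\xrightarrow{p}I$ and $(S_T,\tilde g)\xrightarrow{d}\mathcal N(0,I_{2K})$.*

*Proof.* Put $\delta=1/T_e$. The hypotheses imply
$$h\delta\le1,\qquad 1/T=O(\delta),\qquad Nh\delta\asymp T. \tag{A4}$$
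Define
$$d=\frac{\kappa_0}{1+\kappa_0},\qquad \vartheta=d(\beta-\beta_0),\qquad \tilde\beta=\beta-\vartheta,\qquad V=I-\beta\beta',\qquad V_0=I-\beta_0\beta_0'.$$
In the model, $y$ is standard normal, and given $y$ the factor vectors are independent $\mathcal N(\beta y_{t+1},V)$.

*Step 1: the apparent factors and the panel.* Draw $y$ and an independent $T\times K$ standard Gaussian matrix $\Xi$. Set $\tilde F=y\tilde\beta'+\Xi V_0^{1/2}$. Draw the columns of $X$ independently from $\mathcal N(0,I+\tilde F\tilde F')$.

Let $\Pi$ project onto the orthogonal complement of the columns of $\tilde F$. With $+$ denoting the pseudoinverse, put
$$\Omega=\Pi XX'\Pi,\qquad v=\frac{|y|^2\,\Omega^+y}{y'\Omega^+y},\qquad u=\frac y{|y|}.$$
Then $\tilde F'v=0$ and $u'v=|y|$. We also have $\tilde F'\tilde F/T\xrightarrow{p}I$, $|\tilde F'u|=O_p(\sqrt{T\delta})$ and $|\Pi y|^2/T\xrightarrow{p}1$.

Given $(y,\tilde F)$, the matrix $\Pi X$ is standard Gaussian on the range of $\Pi$. By (G1) and (G2),
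$$|X'v|^2=\frac{|y|^4}{y'\Omega^+y}=T(N-T)(1+o_p(1)),\qquad |v|^2=O_p(T),\qquad |X'\Pi u|^2=O_p(N). \tag{A5}$$

*Step 2: the true factors.* Let
$$F^\circ=\tilde F+v\vartheta',\qquad U=(I-uu')\Xi,\qquad U^\circ=(I-uu')F^\circ V_0^{-1/2}.$$
Let $O=U^\circ(U^{\circ\prime}U^\circ)^{-1/2}$, and define
$$F=y\beta'+\big[uu'\Xi+O(U'U)^{1/2}\big]V^{1/2}. \tag{A6}$$

Condition on $y$ and multiply $(\Xi,X)$ on the left by an orthogonal matrix that fixes $y$. This preserves their joint law, leaves $u'\Xi$ and $U'U$ unchanged, and rotates $O$. Hence $O$ is a uniformly distributed orthonormal frame in $y^\perp$, independent of $(u'\Xi,U'U)$.

The bracket in (A6) is therefore a standard Gaussian matrix. So $(F,y)$ has exactly the model law with coefficient $\beta$. The conditional law of $X$ given $(F,y)$ defines the ideal experiment $Q_\theta$. At $\theta=0$ we have $U^\circ=U$ and $F=\tilde F$, so there is no mining.

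*Step 3: comparison of the two factor paths.* Since $\tilde F'v=0$,
$$\tilde F'(I-uu')v=-|y|\tilde F'u=O_p(T\sqrt\delta).$$
Together with (A5), this gives $U^{\circ\prime}U^\circ=U'U+O_p(T\delta)$. As $U'U/T\xrightarrow{p}I$, we obtain $(I-uu')F=(I-uu')F^\circ\Gamma$, where
$$\Gamma=V_0^{-1/2}(U^{\circ\prime}U^\circ)^{-1/2}(U'U)^{1/2}V^{1/2}=I+O_p(\delta).$$

In the remaining direction, $u'F-u'F^\circ=u'\Xi(V^{1/2}-V_0^{1/2})=O_p(\delta)$ and $|F'u|=O_p(\sqrt{T\delta})$. Thus
$$F\Gamma^{-1}=F^\circ+ur',\qquad |r|=O_p(\sqrt{T\delta^3}).$$

Write $u=\Pi u+\tilde Fw$, where $|w|=O_p(\sqrt{\delta/T})$. Then $wr'=O_p(\delta^2)$. With $\Gamma_1=(I+wr')\Gamma=I+O_p(\delta)$,
$$F=(\tilde F+v\vartheta'+\Delta)\Gamma_1,\qquad \Delta=(v\vartheta'+\Pi ur')(I+wr')^{-1}-v\vartheta'. \tag{A7}$$
By (A5),
$$\|X'\Delta\|^2=O_p(NT\delta^3),\qquad F'F=\tilde F'\tilde F+O_p(T\delta).$$

Put $\tilde P=(I+\tilde F'\tilde F)^{-1}$ and $\Gamma_2=P\Gamma_1'\tilde P^{-1}=I+O_p(\delta)$. Define $\tilde G=G\Gamma_2$. This proves Item 2.

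*Step 4: the loadings.* We have $\Phi'=PF'X+P^{1/2}Y$ for an independent standard Gaussian matrix $Y$. Given $\tilde F$, the columns of $\tilde P\tilde F'X$ are independent $\mathcal N(0,I-\tilde P)$ vectors. Equations (A5) and (A7) then give $\Phi'\Phi/N\xrightarrow{p}I$.

The construction of $F$ uses $X$ only through $XX'$. So the law of $\Phi$ is invariant under rotations of $\mathbb R^N$. By polar decomposition, $\Phi$ is distributed as a standard Gaussian matrix times a $K\times K$ matrix that equals $I+o_p(1)$. Assumption 3 follows, both for the panel and for any nonrandom subpanel of diverging size. This completes Item 1.

*Step 5: a Gaussian approximation.* Define $Q_\theta^*$ by keeping the law of $(y,\tilde F,X,y_*)$. Draw the rows of $\tilde G$ independently from $\mathcal N(\beta y_{t+1},I)$. Draw the fresh histories independently from
$$\mathcal N\big(\tilde G\tilde P(\tilde F+v\vartheta')'\mathbf x_i,\ I+\tilde G\tilde P\tilde G'\big). \tag{A8}$$

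We bound the conditional Kullback–Leibler divergences from $Q_\theta$ in turn, using (A4).

- Under $Q_\theta$, the rows of $\tilde G$ are $\mathcal N(\Gamma_2'\beta y_{t+1},\Gamma_2'V\Gamma_2)$. They contribute $O_p(h\delta^2)=o_p(1)$.
- By (A7), the means in (A3) and (A8) differ by $\tilde G\tilde P\Delta'\mathbf x_i$. Both covariance matrices are at least $I$. The means therefore contribute $O_p(hT^{-2}\cdot NT\delta^3)=O_p(\delta^2)$.
- The covariance matrices differ by a matrix of rank at most $K$ and norm $O_p(h\delta/T)=O_p(1/N)$. Over $N$ predictors they contribute $O_p(1/N)$.

Pinsker's inequality and bounded convergence show that the total variation distance is $o(1)$.

*Step 6: the likelihood ratio.* The vector $v$ is a function of $(y,\tilde F,X)$ alone. Under $Q^*_\theta$, the parameter enters only through three Gaussian conditional means, and it enters linearly. These are the means of $\tilde F$, of $\tilde G$ and of (A8). The log likelihood ratio is therefore exactly quadratic, with
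$$T_e\mathcal I_T=(1-d)^2|y|^2V_0^{-1}+|y_*|^2I+d^2|X'v|^2\,\tilde P\tilde G'(I+\tilde G\tilde P\tilde G')^{-1}\tilde G\tilde P.$$

The last matrix product equals
$$\tilde P\tilde G'\tilde G(\tilde P^{-1}+\tilde G'\tilde G)^{-1}=\frac{h}{T(T+h)}(I+o_p(1)).$$
By (A5), $T_e\mathcal I_T$ is $I+o_p(1)$ times
$$(1-d)^2T+h+\frac{d^2T}{\kappa_0}=h+\frac T{1+\kappa_0}=T_e.$$

Under $Q_0^*$, the score $S_T$ is a sum of three terms. Each is centered Gaussian given the variables drawn before it. Their conditional covariances are the three summands of $\mathcal I_T$, each of which is nonrandom up to $o_p(1)$. Hence $S_T\xrightarrow{d}\mathcal N(0,I)$.

The noise in $\tilde g$ is independent of the first and third standardized terms. It contributes $O_p(\sqrt\delta)$ to the second term. Joint convergence with $\tilde g$ follows. □

### A.6 The Efficiency Bound

**Proof of Theorem 4.** (i) In every scenario $\hat T/T_e\xrightarrow{p}1$, and $c(\hat\kappa)$ is nonrandom up to $o_p(1)$. Theorem 2 gives the normal limit. Since $\sqrt{T_e}\beta$ is bounded, Lemma 4 gives
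$$\sqrt{T_e}(\hat y-\beta'F_{n+1})=(c(\hat\kappa)\cdot\xi)'F_{n+1}+o_p(1).$$
The vector $F_{n+1}$ is $\mathcal H$-measurable and independent of $(\xi_1,\xi_3)$. The limit is therefore the inner product of two independent $\mathcal N(0,I_K)$ vectors, which has second moment $K$.

For (ii) and (iii) we consider three cases.

*Case 1: $\lim N/T>1$ and $Nh=O(T^2)$.* By Lemma 5, realize each $Q_\theta$ by a mining rule with total variation error at most $1/T$. By Lemma 6, Assumption 3 holds and the law of the observed data is contiguous to the unmined law. Theorem 3(i) then gives $\hat\kappa/\kappa_0\xrightarrow{p}1$. These sequences are therefore scenarios.

For (ii), take $\beta_0=0$ and a finitely supported prior $(p_\theta)$. By Items 2 and 3 of Lemma 6, the prior average of $r_L(\tilde y)$ is at least
$$\mathbb E_{Q_0^*}\Big[\inf_{z\in\mathbb R}\sum_\theta p_\theta\,e^{\theta'S_T-\theta'\mathcal I_T\theta/2}\min\{L,(z-\theta'\tilde g)^2\}\Big]-o(1).$$
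The integrand is a nonnegative continuous function of $(S_T,\mathcal I_T,\tilde g)$. The limit inferior of the expectation is thus at least the truncated Bayes risk for estimating $\theta'g$ from independent observations $S\sim\mathcal N(\theta,I)$ and $g\sim\mathcal N(0,I)$.

As $L\to\infty$, this risk increases to $\mathbb E|\theta-\mathbb E(\theta\mid S)|^2$. For finite priors that approximate $\mathcal N(0,s^2I)$, that quantity approaches $Ks^2/(1+s^2)$. Taking $s$ large proves (ii).

For (iii), take $\beta_0=\theta/\sqrt{T_e}$. Then $Q_0$ is the unmined alternative, and $Q_{-\theta}$ gives a scenario with $\beta=0$. The log likelihood ratio of $Q^*_{-\theta}$ to $Q_0^*$ is asymptotically $\mathcal N(-|\theta|^2/2,|\theta|^2)$ under $Q_0^*$. The Neyman–Pearson lemma gives the bound.

*Case 2: $Nh/T^2\to\infty$.* Here $T_e\sim n$. Use no mining and reveal the factors, so that the predictors carry no further information about $\beta$. The pairs $(F_t,y_{t+1})$ are i.i.d. Gaussian with cross-covariance $\beta$. This smooth model has Fisher information $I$ at zero. It is therefore locally asymptotically normal with the same limit as in Lemma 6, with $\tilde g=F_{n+1}$. The argument of Case 1 applies.

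*Case 3: $\lim N/T\le1$.* Fix $\epsilon>0$ and let $N'=\lfloor(1+\epsilon)T\rfloor$. Let $T_e'$ be the value of (1) at $N'$. For large $T$,
$$h\le T_e\le T_e'\le(1+\epsilon)h.$$
Apply Lemmas 5 and 6 with $N'$ predictors and report only the first $N$. Step 4 of Lemma 6 shows that Assumption 3 holds for this subpanel, so these rules define scenarios.

A procedure that uses $N$ of the predictors is subject to the bounds of Case 1 for all $N'$ of them, with $T_e'$ in place of $T_e$. Letting $\epsilon\downarrow0$ proves (ii) and (iii). □
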